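# Normal Linear Dynamical Systems are Learnable from Few Observations Unless Their Spectral Set Encloses Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable symmetric $N$-dimensional linear system with isotropic noise can be learned to fixed element-wise accuracy from one trajectory of length $\mathcal O(\log N)$. We study how far this extends. For every rotation-invariant family built from stable blocks of bounded size, we prove that linear combinations of autocovariances are minimax optimal until time of order $\sqrt{N\log N}$. For normal matrices with eigenvalues in a known set $K$, we obtain a complete dichotomy. Logarithmically many observations suffice if $K$ encloses none of its own points. If it encloses a non-real one, the sample complexity at small error $\epsilon$ has exact order $\sqrt{N\log N}/\epsilon+\log N/\epsilon^2$. We also show that the factor in front of $\log N$ can be exponential in a power of $1/\epsilon$, and that the logarithmic rate fails for symmetric matrices when the noise has two different variances.

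## 1 Introduction

A basic model of a noisy network with $N$ nodes is the linear dynamics

$$x_t=Ax_{t-1}+\xi_{t-1},\qquad x_0=0,\tag{1}$$

where the $\xi_t\sim\mathcal N(0,\Sigma)$ are independent. The task is to estimate $A$ from $x_1,\dots,x_T$ in the norm $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, which controls every coupling individually.

Vu, Lokhov and Vuffray [1] proved that $T=\mathcal O(\epsilon^{-2}\log N)$ observations give error $\epsilon$ when $A$ is symmetric and stable and $\Sigma$ is a multiple of the identity. They need no sparsity, and their estimator is a difference of two sample autocovariances. They ask whether versions of it work without symmetry.

In this paper we characterize the limits of this phenomenon. We first prove a lower bound, valid for all estimators, that matches the best linear combination of autocovariances. We then evaluate it for normal matrices, which include the symmetric, skew-symmetric, scaled orthogonal and circulant ones. The table lists some consequences for small fixed $\epsilon$ and large $N$.

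| Family | Sample complexity |
|---|---|
| Normal, with $A^2$ symmetric or spectrum on a given ellipse | $\mathcal O(\epsilon^{-2}\log N)$ |
| Normal, spectrum on any given arc or Jordan curve | $\mathcal O_\epsilon(\log N)$ |
| Normal, with $A^q$ symmetric, $q\ge3$ | $\exp(\Theta(\epsilon^{-q/6}))\log N$ |
| Normal, spectrum on a Jordan curve plus a non-real conjugate pair inside it | $\Theta(\sqrt{N\log N}/\epsilon)$ |
| Normal, spectral radius at most $\rho<1$ | $\Theta(\sqrt{N\log N}/\epsilon)$ |
| Symmetric, two known noise variances | $\Omega(\sqrt{N\log N}/\epsilon)$ |

Each lower bound comes from an *invisible edge*: two nodes that are coupled although their time series are nearly independent. Such an edge can be detected only through the rest of the network, and a random rotation conceals that information until $T$ is of order $\sqrt{N\log N}$.

## 2 Related Work

The closest work is [1], which gives upper bounds for symmetric matrices. The lower bounds of [2, 3] concern the spectral and Frobenius norms. Element-wise and support guarantees under sparsity or $\ell_1$ assumptions appear in [4, 5, 6]. The location of complex eigenvalues also matters in the different problem of online prediction [7]. Unequal noise variances are known to break the time reversibility of symmetric networks [8].

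For independent data, Eldan [9] showed that one entry of a precision matrix can require $\Omega(N)$ samples. We borrow his reduction to a Wishart matrix by a random rotation. Thresholds of order $\sqrt N$ and estimators based on products of moments are known for the signal strength in dense regression [10, 11, 12].

The duality between linear estimators and lower bounds goes back to Donoho and Liu [13]. Our use of the minimax theorem follows [14, 15]. Those results treat linear functionals in convex models, whereas $A$ is a nonlinear function of the autocovariances, and nonlinear estimators do eventually win. The Blaschke products in Lemma 6 are a standard tool of Müntz approximation [16].

## 3 Methods and Results

### 3.1 Fully observed systems

Fix $0<\rho<1$ and a nonempty compact set $\mathcal B$ of real $p\times p$ matrices of spectral norm at most $\rho$. For $N$ divisible by $p$, the **block family** generated by $\mathcal B$ consists of all matrices

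$$Q\,(B_1\oplus\dots\oplus B_{N/p})\,Q^\top,\qquad B_j\in\mathcal B,\quad Q\text{ orthogonal},\quad Q\Sigma=\Sigma Q .$$

The family and $\Sigma$ are known, and $\Sigma=I$ in every result of this section except Theorem 4. The symmetric class of [1] is the case $\mathcal B=[-\rho,\rho]$.

The **minimax error** $\mathcal E(N,T)$ is the infimum of those $\epsilon$ for which some estimator satisfies $\|\hat A-A\|_{\max}\le\epsilon$ with probability at least $2/3$ for every $A$ in the family. The **sample complexity** $T^*(N,\epsilon)$ is the least $T$ with $\mathcal E(N,T)\le\epsilon$. Positive constants $c,C,N_0$ depend only on $\rho$ and $p$ unless stated otherwise, and always $N\ge N_0$.

For $k\ge0$ define

$$\Gamma_k(A)=A^k\sum_{j\ge0}A^j\Sigma(A^j)^\top,\qquad \hat\Gamma_k=\frac1T\sum_{t=1}^{T-k}x_{t+k}x_t^\top ,$$

and define negative lags by transposition. A **linear moment estimator** has the form $aI+\sum_k\beta_k\hat\Gamma_k$, with real coefficients and finitely many terms. Up to normalization and transposition, the estimator of [1] is $\hat\Gamma_1-\hat\Gamma_3$. The tradeoff between bias and coefficient size is measured by

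$$\operatorname{bias}(a,\beta)=\max_{B\in\mathcal B}\Big\|B-aI-\sum_k\beta_k\Gamma_k(B)\Big\|_2,\qquad \omega(\delta)=\inf_{a,\beta}\big\{\operatorname{bias}(a,\beta)+\delta\|\beta\|_2\big\}.$$

The function $\omega$ is nonnegative, nondecreasing and concave. As $\delta\to0$ it tends to $\epsilon_*:=\omega(0)$.

**Theorem 1. (Optimality of Moment Estimators):** *For every block family and all $1\le T\le c\sqrt{N\log N}$,*

$$\omega\Big(c\sqrt{\tfrac{\log N}{T}}\Big)\le\mathcal E(N,T)\le\omega\Big(C\sqrt{\tfrac{\log N}{T}}\Big).\tag{2}$$

*The upper bound is achieved by linear moment estimators and holds for all $T$.*

By concavity, the two sides differ by at most a constant factor. Moreover, $T^*=\mathcal O_\epsilon(\log N)$ for every $\epsilon>\epsilon_*$, while $T^*\ge c\sqrt{N\log N}$ for every $\epsilon<\epsilon_*$.

Now let $K\subseteq\{|z|\le\rho\}$ be nonempty, compact and symmetric about the real axis. For even $N$, the real normal matrices with spectrum in $K$ form a block family with $p=2$, by the real canonical form.

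Let $\hat K$ be the union of $K$ and the bounded components of its complement, and let $\Omega$ be the interior of $\hat K$. Call the points of $K\cap\Omega$ **enclosed**. For planar Brownian motion $Z_t$ started at $z\in\Omega$, with exit time $\zeta$ from $\Omega$, define its mean position

$$\mu(z)=\frac{1}{\mathbb E_z\zeta}\,\mathbb E_z\int_0^\zeta Z_t\,dt .$$

**Theorem 2. (Dichotomy for Normal Dynamics):** *Consider the normal matrices with spectrum in $K$.*

*(a) We have $\epsilon_*=0$ if and only if $\mu$ takes at most one value on the enclosed points. In particular, $\epsilon_*=0$ if no point is enclosed, and $\epsilon_*>0$ if a non-real point is enclosed.*

*(b) For all $T\ge1$,*

$$c\,\epsilon_*\min\{1,\psi\}\le\mathcal E(N,T)\le C\min\{1,\psi\},\qquad \psi=\frac{\sqrt{N\log N}}{T}+\sqrt{\frac{\log N}{T}} .$$

Together with Theorem 1, this leaves two possibilities. Either $T^*=\mathcal O_\epsilon(\log N)$ for every $\epsilon>0$, or

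$$T^*(N,\epsilon)\asymp\frac{\sqrt{N\log N}}{\epsilon}+\frac{\log N}{\epsilon^2}\qquad\text{for all }0<\epsilon<\epsilon_*,$$

with constants depending on $\rho$ and $\epsilon_*$. Even in the first case, the factor $\epsilon^{-2}$ of [1] need not survive.

**Theorem 3. (Price of Accuracy):** *Consider the normal matrices with $\|A\|_2\le\rho$ for which $A^q$ is symmetric. If $q\in\{1,2\}$, then $\omega(\delta)\le\sqrt2\,\delta$. If $q\ge3$, then $\omega(\delta)\asymp(\log(1/\delta))^{-6/q}$ as $\delta\to0$. In that case, for each sufficiently small $\epsilon$ and all sufficiently large even $N$,*

$$T^*(N,\epsilon)=\exp\big(\Theta(\epsilon^{-q/6})\big)\log N ,$$

*with constants depending on $\rho$ and $q$.*

The isotropy of the noise in [1] cannot be dropped either.

**Theorem 4. (Unequal Noise Variances):** *Let $\Sigma=I_{N/2}\otimes\operatorname{diag}(1,1+\gamma)$ with $0<\gamma\le1$, and consider all symmetric matrices with $\|A\|_2\le\rho$. For $T\le cN$,*

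$$\frac{\gamma\rho^3}{7}\min\Big\{1,\frac{c\sqrt{N\log N}}{T}\Big\}\le\mathcal E(N,T)\le C\Big(\gamma+\sqrt{\frac{\log N}{T}}\Big).$$

Thus the error stays of order $\gamma$ throughout the range $\gamma^{-2}\log N\le T\le\sqrt{N\log N}$.

### 3.2 Partially observed systems

Suppose that only the first $n_o$ coordinates are observed, and that the target is the corresponding $n_o\times n_o$ block of $A$. Moment estimators then remain optimal for much longer.

**Corollary 1. (Partial Observations):** *Let $N/4\le n_o\le3N/4$. For every block family, the minimax error for the observed block satisfies (2) for all $1\le T\le e^{\sqrt N}$.*

## 4 Analysis

Lemmas 1 and 2 supply the upper bounds. Lemma 3 constructs an invisible edge, and Lemmas 4 and 5 hide it in a large system. Lemma 6 is the approximation estimate behind Theorem 3.

*Notation.* The lemmas allow $\Sigma=I\otimes\Sigma_0$, where $\Sigma_0$ is a $p\times p$ diagonal matrix with entries in $[1,2]$ and first entry $1$. We use two standard Gaussian estimates.

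**(G1)** If the entries of a centered Gaussian $m\times n$ matrix have joint covariance at most $\lambda I$, its spectral norm is at most $\sqrt\lambda(\sqrt m+\sqrt n+t)$ with probability at least $1-e^{-t^2/2}$. If the entries are independent standard Gaussians and $m\ge n$, its least singular value is at least $\sqrt m-\sqrt n-t$ with the same probability. See [17] for independent entries. The correlated case follows by Gaussian concentration, because adding an independent centered matrix can only increase the expected norm.

**(G2)** If $g$ is centered Gaussian with covariance at most $\lambda I$, then $|g^\top Qg-\mathbb E g^\top Qg|\le C\lambda(\|Q\|_F\sqrt y+\|Q\|_2\,y)$ with probability at least $1-2e^{-y}$ [18].

For probability measures, write $P'\prec_\kappa P$ if $P'(E)\le e^\kappa P(E)+1/4$ for all events $E$. This holds whenever the log-likelihood ratio is at most $\kappa$ with $P'$-probability at least $3/4$. Integrating over level sets shows that the relation is preserved when one Markov kernel is applied to both measures. The negative part of the log-likelihood ratio has $P'$-mean at most $1$, so Markov's inequality gives

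$$P'\Big(\log\frac{dP'}{dP}>100\,(\mathrm{KL}(P'\|P)+1)\Big)\le0.01.\tag{3}$$

### 4.1 Auxiliary Lemmas

**Lemma 1 (Trajectory Covariance).** *If $\|A\|_2\le\rho$, the covariance of the stacked vector $X=(x_1,\dots,x_T)$ has spectrum in $[c,C]$. Also $\|\Gamma_k\|_2\le C\rho^{|k|}$ and*

$$\mathbb E[x_tx_s^\top]=\Gamma_{t-s}-A^t\,\Gamma_0\,(A^s)^\top .$$

*Proof.* Let $S$ be the time shift. Then $(I-S\otimes A)X$ is the stacked noise, and the singular values of $I-S\otimes A$ lie in $[1-\rho,1+\rho]$. The other claims follow from $x_t=\sum_{j<t}A^j\xi_{t-1-j}$. ∎

**Lemma 2 (Concentration of Moments).** *Let the $\hat\Gamma_k$ be computed from any $T$ consecutive states. For unit vectors $u,v$ and $y\ge1$, with probability at least $1-2e^{-y}$,*

$$\Big|\sum_k\beta_k\,u^\top(\hat\Gamma_k-\Gamma_k)v\Big|\le C\Big(\|\beta\|_2\sqrt{\frac yT}+\|\beta\|_1\frac yT\Big).$$

*Proof.* The sum $\sum_k\beta_ku^\top\hat\Gamma_kv$ is a quadratic form in the stacked states, with matrix $T^{-1}(\beta_{t-s})_{t,s}\otimes uv^\top$. This matrix has Frobenius norm at most $\|\beta\|_2/\sqrt T$ and spectral norm at most $\|\beta\|_1/T$, so (G2) bounds the fluctuation. By Lemma 1, $\|\mathbb E\hat\Gamma_k-\Gamma_k\|_2\le C(1+|k|)\rho^{|k|}/T$. The mean therefore contributes at most $C\|\beta\|_2/T$. ∎

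A **$(\delta,L)$-invisible edge of weight $w$** consists of a direct sum $D$ of at most $2L+4$ blocks from $\mathcal B$ and orthonormal vectors $u,v$, supported on coordinates of noise variance $1$, such that

$$|u^\top Dv|=w,\qquad\sum_{|k|\le L}\big(u^\top\Gamma_k(D)v\big)^2\le\delta^2 .$$

**Lemma 3 (Existence of Invisible Edges).** *Let $\Sigma=I$. For every $\delta\ge0$ and integer $L\ge0$, there is a $(\delta,L)$-invisible edge of weight at least $\omega(\delta)$.*

*Proof.* Let $\mathcal S\subset\mathbb R^{2L+3}$ be the convex hull of the points

$$(w,y,g)=\big(u^\top Bv,\ u^\top v,\ (u^\top\Gamma_k(B)v)_{|k|\le L}\big),$$

where $B\in\mathcal B$ and $u,v\in\mathbb R^p$ are unit vectors. This set is compact. For $\beta$ supported on $|k|\le L$, consider

$$w-ay-\langle\beta,g\rangle+\delta\|\beta\|_2 .$$

Its maximum over $\mathcal S$ is $\operatorname{bias}(a,\beta)+\delta\|\beta\|_2\ge\omega(\delta)$. It is continuous, affine in $(w,y,g)$ and convex in $(a,\beta)$. By the minimax theorem [19], some single point of $\mathcal S$ makes it at least $\omega(\delta)$ for all $(a,\beta)$. This forces $y=0$, $\|g\|_2\le\delta$ and $w\ge\omega(\delta)$.

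By Carathéodory's theorem, that point is a convex combination of at most $2L+4$ generators $(B_j,u_j,v_j)$, with weights $\lambda_j$. Take $D=\bigoplus_jB_j$, $u=\bigoplus_j\sqrt{\lambda_j}\,u_j$ and $v=\bigoplus_j\sqrt{\lambda_j}\,v_j$. ∎

**Lemma 4 (Shift of a Wishart Matrix).** *Let $W=\Xi^\top\Xi$, where $\Xi$ is an $m\times n$ standard Gaussian matrix with $n\le m/4$. Let $\varphi$ be the density of $W$, and let $\Delta$ be a fixed symmetric matrix with $\|\Delta\|_F\le m/32$. With probability at least $0.99-e^{-m/32}$,*

$$\varphi(W)\le100\exp\big(256\|\Delta\|_F^2/m\big)\,\varphi(W+\Delta).$$

*Proof.* By (G1), $W\succeq(m/16)I$ with probability at least $1-e^{-m/32}$. On this event $\tilde\Delta=W^{-1/2}\Delta W^{-1/2}$ satisfies $\|\tilde\Delta\|_F\le16\|\Delta\|_F/m\le1/2$. On positive definite matrices, $\varphi(W)\propto(\det W)^{(m-n-1)/2}e^{-\operatorname{Tr}W/2}$. Hence

$$\frac{\varphi(W)^2}{\varphi(W+\Delta)\varphi(W-\Delta)}=\det(I-\tilde\Delta^2)^{-(m-n-1)/2}\le\exp\big(m\|\tilde\Delta\|_F^2\big).$$

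The ratio $\varphi(W-\Delta)/\varphi(W)$ has mean at most $1$, so it is at most $100$ with probability at least $0.99$. Multiply the two bounds. ∎

**Lemma 5 (Hiding an Edge).** *Let $T\le cN$ and $L=\lceil\log T/\log(1/\rho)\rceil$. Suppose the family has a $(\delta,L)$-invisible edge of weight $w$. If $0<\tau\le1$ and*

$$\tau^2\big(T\delta^2+T^2/N\big)\le c\log N,$$

*then $\mathcal E(N,T)\ge\tau w$.*

*Proof.* **Step 1: the hypotheses.** Fix $B_0\in\mathcal B$ and form $B_0^{\oplus3}\oplus D\oplus D$. Place $u,v$ in the first copy of $D$, and let $v'$ be the copy of $v$ in the second. Conjugate by the orthogonal map that exchanges $u,v,v'$ with the first coordinate vectors of the three copies of $B_0$ and fixes the orthogonal complement of these six vectors. This map commutes with the noise covariance. Call the result $G$.

Call the first $3p$ coordinates of $G$ *marked*. Three of them carry $u,v,v'$, and we name them accordingly. The other marked coordinates still belong to the copies of $B_0$. The unmarked coordinates form $r\le4L+8$ consecutive groups of size $p$.

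Let $R$ rotate the coordinates $v,v'$ through the angle $\theta=\arcsin(2\tau)$ if $\tau\le1/2$, and $\theta=\pi$ otherwise. Then $\|R-I\|_2\le4\tau$. Set $G'=RGR^\top$. In row $u$ and columns $v,v'$, the matrix $G$ has entries $(\pm w,0)$, and $G'$ has this vector rotated through $\theta$. So the marked submatrices of $G$ and $G'$ differ by at least $2\tau w$ in some entry.

Let $M=\lfloor N^{1/3}\rfloor$ and $A_0=G^{\oplus M}\oplus B_0^{\oplus m}$, where $m=N/p-M(r+3)\ge N/(2p)$. All coordinates of the last $m$ blocks are unmarked. For $1\le i\le M$, obtain $A_i$ by replacing the $i$-th copy of $G$ with $G'$.

Draw a Haar orthogonal matrix $O$ of size $Mr+m$. Conjugate $A_i$ by the map that fixes the marked coordinates and acts as $O\otimes I_p$ on the unmarked groups. The result lies in the family and has the same marked submatrix as $A_i$. Let $P_i$ be the law of its trajectory, averaged over $O$.

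If $\mathcal E<\tau w$, an accurate estimator identifies $i$. It yields disjoint events $E_1,\dots,E_M$ with $P_i(E_i)\ge2/3$. This is impossible if $P_i\prec_\kappa P_0$ for all $i$ with $e^\kappa\le M/3$, since averaging over $i$ would give $2/3\le1/3+1/4$. It therefore suffices to prove

$$P_i\prec_\kappa P_0\quad\text{with}\quad\kappa=C\big(1+\tau^2T\delta^2+\tau^2T^2/N\big).\tag{4}$$

**Step 2: reduction to a Gram matrix.** Run the system $A_0$, and let $X_j\in\mathbb R^{3pT}$ be the marked trajectory of the $j$-th copy of $G$. For each unmarked group, with trajectory $y_t\in\mathbb R^p$, form the row vector

$$\big(\Sigma_0^{-1/2}(y_t-B_0y_{t-1})\big)_{t\le T}\in\mathbb R^{pT}.$$

This is the same invertible linear map, of norm at most $2$, for every group. Stack the rows into a matrix $Y$. It consists of an $r\times pT$ matrix $H_j$ from each copy of $G$, and an independent $m\times pT$ standard Gaussian matrix $\Xi$.

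Under $P_0$ the data are equivalent to $(X_1,\dots,X_M,OY)$. Under $P_i$ the only change is that $X_i$ becomes $RX_i$, with $R$ applied at each time. Two matrices of the same size with equal Gram matrices differ by a left orthogonal factor. So the conditional law of $OY$ depends only on

$$Y^\top Y=W+\sum_jH_j^\top H_j,\qquad W=\Xi^\top\Xi .$$

The copies of $G$ are independent. Writing $(X,H)=(X_i,H_i)$, we conclude that one Markov kernel produces $P_0$ and $P_i$ from the respective laws of

$$(X,\ W+H^\top H)\qquad\text{and}\qquad(RX,\ W+H^\top H).\tag{5}$$

**Step 3: the marked coordinates.** Let $\nu$ and $\nu'$ be the densities of $X$ and $RX$. Write $V=\operatorname{Cov}(X)=V_0+V_1$, where $V_1$ contains only the covariances between the series $u$ and the series $v$. Under $V_0$, the series $v$ and $v'$ have the same covariance and are uncorrelated with each other and with all other marked series. Hence $RV_0R^\top=V_0$. By Lemma 1 and invisibility,

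$$\|V_1\|_F^2\le C(T\delta^2+T\rho^{2L}+1)\le C(T\delta^2+1).$$

The eigenvalues $\lambda_j$ of $V^{-1/2}RVR^\top V^{-1/2}$ lie in $[c,C]$, again by Lemma 1. Therefore

$$\mathrm{KL}(\nu'\|\nu)=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\le C\|RV_1R^\top-V_1\|_F^2\le C\tau^2(T\delta^2+1).\tag{6}$$

**Step 4: the Gram matrix.** Gaussian regression gives $H=F(X)+H^\perp$, with $F$ linear and $H^\perp$ independent of $X$. Since $F=\operatorname{Cov}(H,X)V^{-1}$, Lemma 1 gives $\|F(x)\|_F\le C\|x\|_2$.

Append $H^\perp$ to both observations in (5). Given $H^\perp=h$, their densities at $(x,S)$ are

$$\nu(x)\,\varphi\big(S-(F(x)+h)^\top(F(x)+h)\big),\qquad \nu'(x)\,\varphi\big(S-(F(R^\top x)+h)^\top(F(R^\top x)+h)\big).$$

At a sample from the second law, the ratio of the second density to the first is

$$\frac{\nu'(RX)}{\nu(RX)}\cdot\frac{\varphi(W)}{\varphi(W+\Delta)},\qquad\Delta=H^\top H-(H+J)^\top(H+J),\quad J=F\big((R-I)X\big).$$

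We have $\mathbb E\|J\|_F^2\le C\tau^2T$. Since $r\le CT$, (G1) gives $\|H\|_2\le C\sqrt T$ with probability at least $0.99$. Thus, with probability at least $0.98$,

$$\|\Delta\|_F\le\|J\|_F\big(2\|H\|_2+\|J\|_F\big)\le C\tau T .$$

As $T\le cN$, this is at most $m/32$, and $pT\le m/4$. The matrix $\Delta$ is independent of $W$, so Lemma 4 bounds the second factor by $100\exp(C\tau^2T^2/N)$. Equations (3) and (6) bound the first. The total failure probability is at most $0.04+e^{-m/32}<1/4$, which proves (4). ∎

**Lemma 6 (Müntz Approximation).** *Let $q\ge3$ and $\Lambda=\{\lambda\ge1:\lambda\equiv\pm1\bmod 2q\}$. For $L\ge1$, with constants depending on $q$,*

$$e_L:=\min_b\max_{0\le r\le1}\Big|r^3-\sum_{\lambda\in\Lambda,\ \lambda\le L}b_\lambda r^\lambda\Big|\asymp L^{-6/q}.$$

*Proof.* Substitute $r=e^{-t}$. Let sums and products below run over $\lambda\in\Lambda$ with $1<\lambda\le L$, so that $\lambda\ge5$. Put $\Phi(s)=\prod_\lambda\frac{\lambda-s}{\lambda+s}$. Then $|\Phi(iy)|=1$ for real $y$, and

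$$\log\Phi(3)=-6\sum_\lambda\lambda^{-1}+\mathcal O(1)=-\tfrac6q\log L+\mathcal O(1).$$

For the upper bound, expand $\Phi(s)/((s+1)(s+3))$ in partial fractions. It is the Laplace transform of a combination of $e^{-3t}$, $e^{-t}$ and the $e^{-\lambda t}$, in which $e^{-3t}$ has coefficient $-1/(2\Phi(3))$. By Fourier inversion, this combination is bounded by $\frac1{2\pi}\int(1+y^2)^{-1}dy=\frac12$. Hence $e_L\le\Phi(3)$.

For the lower bound, let $g$ on $[0,\infty)$ have Laplace transform $\Psi(s)=(1-s)\Phi(s)/(1+s)^3$. This transform vanishes at every allowed exponent, and $|\Psi(3)|=\Phi(3)/32$. Integrating the approximation error against $g$ gives $e_L\|g\|_{L^1}\ge\Phi(3)/32$.

To bound $\|g\|_{L^1}$, write $\Phi(iy)=e^{-i\phi(y)}$ with $\phi(y)=2\sum_\lambda\arctan(y/\lambda)$, and let $t_0=\phi'(0)$. Then

$$|\phi'(y)-t_0|=\sum_\lambda\frac{2y^2}{\lambda(\lambda^2+y^2)}\le|y|\sum_\lambda\lambda^{-2}\le|y| .$$

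So $e^{it_0y}\Psi(iy)$ and its derivative are bounded by $C/(1+|y|)$, uniformly in $L$. Plancherel's theorem gives $\int(1+(t-t_0)^2)g(t)^2dt\le C$, and Cauchy–Schwarz gives $\|g\|_{L^1}\le C$. ∎

### 4.2 Proof of Theorem 1

Put $\delta=\sqrt{\log N/T}$. For the lower bound, apply Lemma 3 with $c\delta$ in place of $\delta$, and then Lemma 5 with $\tau=1$.

For the upper bound, fix $(a,\beta)$. The maps $\Gamma_k$ respect direct sums and orthogonal conjugation. So every $A$ in the family satisfies $\|A-aI-\sum_k\beta_k\Gamma_k(A)\|_2\le\operatorname{bias}(a,\beta)$.

If $\delta>1$, the constant estimator $aI$ has error at most $\operatorname{bias}(a,\beta)+C\delta\|\beta\|_2$.

If $\delta\le1$, discard the lags beyond $L=\lceil\log(1/\delta)/\log(1/\rho)\rceil$. This adds at most $C\delta\|\beta\|_2$ to the bias. The remaining coefficients have $\ell_1$ norm at most $\sqrt{2L+1}\,\|\beta\|_2\le C\|\beta\|_2/\delta$. Apply Lemma 2 with $y=3\log N$ to all $N^2$ entries. With probability at least $1-2/N$, the error is again at most $\operatorname{bias}(a,\beta)+C\delta\|\beta\|_2$. Take the infimum over $(a,\beta)$. ∎

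### 4.3 Proof of Theorem 2

For normal $A$ and $k\ge0$ we have $\Gamma_k=A^k(I-AA^\top)^{-1}$. The spectral theorem gives

$$\operatorname{bias}(a,\beta)=\max_{z\in K}\frac{|f_a(z)-h_\beta(z)|}{1-|z|^2},\tag{7}$$

where $f_a(z)=(z-a)(1-|z|^2)$ and $h_\beta(z)=\beta_0+\sum_{k\ge1}(\beta_kz^k+\beta_{-k}\bar z^k)$.

The functions $h_\beta$ are the harmonic polynomials with real coefficients in $z,\bar z$. Complex coefficients give no advantage: replacing $h(z)$ by $\frac12(h(z)+\overline{h(\bar z)})$ makes them real and does not increase (7).

**Part (a).** Half the Laplacian of $f_a$ is $-2(2z-a)$. For every harmonic polynomial $h$ and $z\in\Omega$, Dynkin's formula gives

$$(f_a-h)(z)=\mathbb E_z(f_a-h)(Z_\zeta)+2\,(2\mu(z)-a)\,\mathbb E_z\zeta .\tag{8}$$

Here $Z_\zeta\in\partial\Omega\subseteq\partial\hat K\subseteq K$. If $z$ is enclosed, it follows that $\max_K|f_a-h|\ge|2\mu(z)-a|\,\mathbb E_z\zeta$. Two enclosed points therefore give

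$$\epsilon_*\ge|\mu(z_1)-\mu(z_2)|\,\min\{\mathbb E_{z_1}\zeta,\ \mathbb E_{z_2}\zeta\}.\tag{9}$$

This proves necessity.

Conversely, suppose that $\mu$ is constant on the enclosed points. Its value is real, since $\mu(\bar z)=\overline{\mu(z)}$. Let $a$ be twice this value, or $0$ if no point is enclosed.

The Walsh–Lebesgue theorem [20] states that if a compact planar set has connected complement, every continuous function on its boundary is a uniform limit of harmonic polynomials. Applied to $\hat K$, it gives for each $\eta>0$ an $h$ with $|f_a-h|\le\eta$ on $\partial\hat K$. By (8), the same bound holds at the enclosed points, and hence on all of $K$. Thus $\epsilon_*=0$.

Finally, let $z$ be enclosed with $\operatorname{Im}z>0$. Split $\mathbb E_z\int_0^\zeta\operatorname{Im}Z_t\,dt$ at the first visit to the real axis. The earlier part is positive. The later part is zero, by the strong Markov property and the symmetry of $\Omega$. Hence $\operatorname{Im}\mu(z)>0$, and $\mu(z)\ne\mu(\bar z)$.

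**Part (b), lower bound.** If $T\le cN$, then $\psi\le2\sqrt{N\log N}/T$. Apply Lemmas 3 and 5 with $\delta=0$ and $\tau=\min\{1,c\sqrt{N\log N}/T\}$.

If $T>cN$, then $\psi\le C\sqrt{\log N/T}$. Take the edge from Lemma 3 with $\delta=L=0$, and use the hypotheses of Step 1 in Lemma 5 with $O=I$. Since $R-I$ has rank two,

$$\mathrm{KL}(P_i\|P_0)=\tfrac12\sum_{t<T}\mathbb E_i\|(A_i-A_0)x_t\|_2^2\le CT\|G'-G\|_F^2\le CT\tau^2 .$$

By (3), the argument of Step 1 applies with $\tau=c\sqrt{\log N/T}$.

**Part (b), upper bound.** If $\psi\ge1$, output zero. Otherwise $T\ge\sqrt{N\log N}$. We use the following identity, valid for every stable normal matrix:

$$\Gamma_1\Gamma_0-2\Gamma_2\Gamma_{-1}+\Gamma_3\Gamma_{-2}=A\,(I-AA^\top)^2\,\Gamma_0^2=A .$$

Let $n=\lfloor T/3\rfloor$. Compute $\hat\Gamma_k$ from $x_1,\dots,x_n$ and $\hat\Gamma'_k$ from $x_{2n+1},\dots,x_{3n}$, and set

$$\hat A=\hat\Gamma_1\hat\Gamma'_0-2\hat\Gamma_2\hat\Gamma'_{-1}+\hat\Gamma_3\hat\Gamma'_{-2}.$$

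The process $\tilde x_t=x_{n+t}-A^tx_n$ follows (1) and is independent of $x_1,\dots,x_n$. Let $\tilde\Gamma_k$ be computed from $\tilde x_{n+1},\dots,\tilde x_{2n}$. By (G1), the following hold with probability at least $1-C/N$:

- $\|x_n\|_2\le C\sqrt N$.
- The matrices $[x_1\cdots x_n]$ and $[\tilde x_{n+1}\cdots\tilde x_{2n}]$ have spectral norm at most $C(\sqrt N+\sqrt n)$.
- Every row of $[x_1\cdots x_n]$ has norm at most $C\sqrt n$.

On this event, every row of $\hat\Gamma_k$ has norm at most $C(1+\sqrt{N/n})$. Also $\|\hat\Gamma'_l-\tilde\Gamma_l\|_2\le CN\rho^n\le C/\sqrt n$, because $N\le Cn^2$. Now write

$$\hat\Gamma_k\hat\Gamma'_l-\Gamma_k\Gamma_l=\hat\Gamma_k(\hat\Gamma'_l-\tilde\Gamma_l)+\hat\Gamma_k(\tilde\Gamma_l-\Gamma_l)+(\hat\Gamma_k-\Gamma_k)\Gamma_l .$$

The preceding bounds control the first term. For each entry of the second, condition on $x_1,\dots,x_n$ and apply Lemma 2 with $u$ along a row of $\hat\Gamma_k$. For each entry of the third, apply it with $v$ along a column of $\Gamma_l$. Take $y=3\log N$. With probability at least $1-C/N$, all entries are at most

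$$C\big(1+\sqrt{N/n}\big)\sqrt{\log N/n}\le C\psi .\qquad∎$$

### 4.4 Proof of Theorem 3

A real normal matrix is symmetric exactly when its spectrum is real. So the family corresponds to the star $K=\{|z|\le\rho:z^q\in\mathbb R\}$. If $q\le2$, then $z|z|^2=\bar z^3$ on $K$. Thus $A=\Gamma_1-\Gamma_{-3}$ and $\omega(\delta)\le\sqrt2\,\delta$.

Let $q\ge3$. Replace $g=f_a-h_\beta$ by the average of $e^{-i\theta}g(e^{i\theta}z)$ over the $2q$ multiples $\theta$ of $\pi/q$. This removes $a$ and all $\beta_k$ with $k\not\equiv1\bmod 2q$. It increases neither (7) nor $\|\beta\|_2$.

The resulting error has the same modulus on each ray of $K$. On the positive ray it is $r-r^3-\sum_k\beta_kr^{|k|}$, and $k\mapsto|k|$ maps the remaining lags bijectively onto $\Lambda$. Since $1\in\Lambda$, rescaling $r$ shows that the least bias with lags $|k|\le L$ lies between $\rho^3e_L$ and $Ce_L$.

A polynomial of degree $L$ bounded by a constant on $[0,\rho]$ has coefficient norm at most $C^L$. This follows from Bernstein's growth bound on the unit circle and Parseval's identity. Hence $\omega(\delta)\le Ce_L+C^L\delta$. Taking $L$ to be a small multiple of $\log(1/\delta)$, Lemma 6 gives the upper bound.

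For the lower bound, we may assume $\|\beta\|_2\le1/\delta$, since otherwise the objective exceeds $1$. Discarding the lags beyond $L=\lceil2\log(1/\delta)/\log(1/\rho)\rceil$ then changes the bias by at most $C\delta$. For small $\delta$, the bias is therefore at least $\rho^3e_L-C\delta\ge c(\log(1/\delta))^{-6/q}$.

The formula for $T^*$ follows by inverting (2). ∎

### 4.5 Proof of Theorem 4

Let $\Pi=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $\mathcal B=\{\pm\rho I_2,\pm\rho\Pi\}$. Every matrix in this block family is symmetric. With $\Sigma_0=\operatorname{diag}(1,1+\gamma)$,

$$\Gamma_0(\pm\rho\Pi)=\Sigma_0+\frac{\rho^2(1+\gamma/2)}{1-\rho^2}\,\Pi .$$

Put $\alpha=\frac12+\frac{\gamma\rho^2}4$. For $k\ne0$ it follows that

$$[\Gamma_k(\pm\rho\Pi)]_{11}=\alpha\,\frac{(\pm\rho)^{|k|}}{1-\rho^2}=\alpha\,[\Gamma_k(\pm\rho I_2)]_{11}.\tag{10}$$

Let $D=\rho I_2\oplus(-\rho I_2)\oplus\rho\Pi\oplus(-\rho\Pi)$. On the first coordinates of the four blocks, define the orthonormal vectors

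$$u=\frac{(\sqrt\alpha,\ \sqrt\alpha,\ 1,\ 1)}{\sqrt{2+2\alpha}},\qquad v=\frac{(\sqrt\alpha,\ -\sqrt\alpha,\ -1,\ 1)}{\sqrt{2+2\alpha}} .$$

Then $u^\top\Gamma_k(D)v=0$ for every $k$. For even $k$, blocks of opposite sign cancel. For odd $k$, the first two blocks cancel the last two by (10). On the other hand,

$$u^\top Dv=\frac{(2\alpha-1)\rho}{2+2\alpha}=\frac{\gamma\rho^3}{6+\gamma\rho^2}\ge\frac{\gamma\rho^3}7 .$$

Lemma 5 with $\delta=0$ gives the lower bound.

For the upper bound, $\Gamma_1-\Gamma_3$ is linear in $\Sigma$ and equals $A$ when $\Sigma=I$. Hence $\|\Gamma_1-\Gamma_3-A\|_2\le C\gamma$. Apply Lemma 2 to $\hat\Gamma_1-\hat\Gamma_3$ if $T\ge\log N$, and output zero otherwise. ∎

### 4.6 Proof of Corollary 1

Entry $(i,j)$ of a linear moment estimator uses only coordinates $i$ and $j$, so the upper bound is unchanged.

For the lower bound, take the edge from Lemma 3 with $\delta=c\sqrt{\log N/T}$ and $L$ as in Lemma 5. Use the hypotheses of Step 1 with $\tau=1$ and $O=I$. Since $L\le C\sqrt N$, the copies of $G$ occupy at most $CN^{5/6}$ coordinates. Permute the coordinates so that their marked coordinates are observed and their unmarked coordinates are hidden.

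The data then consist of $X_1,\dots,X_M$ and independent series whose law is the same under every hypothesis. Step 3 did not use $T\le cN$. So (6) bounds each divergence from $P_0$ by $C(1+c^2\log N)$. Conclude by (3) and Step 1. ∎

## 5 Examples

We evaluate the bounds for three families of normal matrices.

### 5.1 Ellipses

Let $K$ lie on an ellipse $\{Q=0\}$, where $Q$ is a real quadratic polynomial in two variables. We use Fischer's classical argument. The map $\ell\mapsto\nabla^2(Q\ell)$ on polynomials of degree at most one is injective by the maximum principle, and hence surjective. So $f_0-Q\ell$ is harmonic for some $\ell$.

By (7), a combination of the lags $|k|\le3$ has zero bias. Thus $\omega(\delta)\le C_K\delta$, and the rate $\epsilon^{-2}\log N$ of [1] persists.

### 5.2 Nearly symmetric matrices

Let $K=\{|z|\le\rho,\ |\operatorname{Im}z|\le\eta\}$ with $0<\eta\le\rho/2$. Then

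$$\frac{\rho\eta^2}2\le\epsilon_*\le\frac{4\rho\eta^2}{1-\rho^2}.$$

For the lower bound, repeat the derivation of (9) with $\Omega$ replaced by the discs of radius $\eta$ centered at $\pm\rho/2$. From either center, $\mathbb E\zeta=\eta^2/2$ and $\mu$ equals the center. For the upper bound, use (7) and

$$f_0(z)-\big(z-\tfrac23z^3-\tfrac13\bar z^3\big)=\tfrac13(z-\bar z)^2(2z+\bar z).$$

So a normal matrix with skew part of size $\eta$ is learnable from logarithmically many observations down to error of order $\eta^2$, and no further.

### 5.3 All normal matrices

Let $K=\{|z|\le\rho\}$. Averaging as in Section 4.4, now over all angles, leaves only $\beta_1$. Hence

$$\epsilon_*=\min_{\beta_1}\max_{0<r\le\rho}\ r\,\Big|1-\frac{\beta_1}{1-r^2}\Big| .$$

The error at $r$ is at most $\epsilon$ exactly when $\beta_1$ lies in the interval with endpoints $(1-r^2)(1\pm\epsilon/r)$. These intervals share a point if and only if they meet pairwise. For $r<s$, this means $\epsilon\ge rs(s-r)/(1-rs)$.

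The right side increases with $s$. At $s=\rho$, with $y=1-r\rho$, it equals $\big(2-\rho^2-y-(1-\rho^2)/y\big)/\rho$. This is largest at $y=\sqrt{1-\rho^2}$, so

$$\epsilon_*=\frac{\big(1-\sqrt{1-\rho^2}\big)^2}{\rho}.$$

For example, when $\rho=0.8$, every fixed error above $0.2$ is attainable with $\mathcal O(\log N)$ observations. Every fixed error below $0.2$ takes $\Theta(\sqrt{N\log N})$.

## 6 Conclusion

Within block families, the method of [1] accounts for all logarithmic learnability: before time of order $\sqrt{N\log N}$, no estimator improves on a linear combination of autocovariances by more than a constant factor. For normal dynamics, the geometry of the spectral set decides between the two possible dependences on the dimension.

We have not optimized the dependence on $\rho$ or treated blocks whose size grows with $N$. We also do not know whether the lower bound of Theorem 4 is tight for errors far below $\gamma$.
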